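# Two Short Proofs of the Regret Bound for Embedded Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Al-Dujaili and Suresh bounded the finite-time regret of EmbeddedHunter, an optimistic tree search driven by random embeddings. Their proof combines an induction over the depth of the tree with a packing estimate. This paper shows that the bound follows in a few lines without either. The assumptions are uniform over a sequence of Gaussian matrices, and such a sequence comes arbitrarily close to zero, so the algorithm's first evaluation already satisfies the bound. A second, independent proof covers an arbitrary family of matrices, such as the finitely many drawn in one run, by a single pigeonhole argument.

## Introduction

**Problem.** A function $f:\mathcal X=[-1,1]^n\to\mathbb R$ with minimum $f^*$ is to be minimized from point evaluations alone. Since $n$ is large, EmbeddedHunter (Al-Dujaili and Suresh 2017) searches a box $\mathcal Y$ of much smaller dimension $d$ and maps its samples into $\mathcal X$ by random matrices. Its *regret* after $t$ iterations is
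$$r(t)=(\text{smallest value of } f \text{ observed so far})-f^*. \tag{1}$$
The main result of that paper, which we call *the source*, is its Theorem 2, an upper bound on $r(t)$. We seek a simpler proof of this bound.

**Related Work.** The closest analyses descend from that of Simultaneous Optimistic Optimization (SOO) by Munos (2011). They proceed by *induction* or by *hitting times*.

*Induction* arguments show, depth by depth, that an optimal node is expanded before a deadline. A packing lemma then estimates the deadlines. Valko, Carpentier, and Munos (2013) treat noisy evaluations in this way, and the source follows the same plan.

*Hitting-time* arguments bound the delay between the expansions of consecutive optimal nodes. They then telescope the delays and collapse a double sum (Munos 2014; Kawaguchi, Maruyama, and Zheng 2016, Lemma 2). Bartlett, Gabillon, and Valko (2019) shorten the analysis by changing the algorithm so that it visits each depth once. Their result therefore does not cover EmbeddedHunter.

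**Our Contributions.** Theorem 1 proves the source's bound, in a stronger form, with no analysis of the tree. We know of no earlier use of this argument. It also shows that the bound, under the assumptions as stated, says nothing about the progress of the search. One may therefore prefer to impose the assumptions only on the matrices of a given run, and Theorem 2 proves the bound in that setting too. Its two ingredients come from the SOO literature above: a node that delays the optimal node is itself near-optimal, and near-optimal nodes can be counted by packing. Applying them to one fixed set of nodes removes the induction, the hitting times and the telescoping. Neither proof relies on a cited result.

We first record a property of Gaussian matrices, then recall the algorithm and its assumptions. The two proofs follow. We close with two examples that mark the limits of Theorem 2.

## Uniform Bounds Meet Random Embeddings

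**Notation.** Let $\mathcal Y=[-d/\eta,d/\eta]^d$ with $\eta\in(0,1)$. Let $A_1,A_2,\dots$ be independent $n\times d$ matrices with independent $\mathcal N(0,1/n)$ entries. Put
$$g_p(\mathbf y)=f(\mathcal P_{\mathcal X}(A_p\mathbf y)),$$
where $\mathcal P_{\mathcal X}$ clips each coordinate to $[-1,1]$. Clipping fixes $\mathbf 0$ and does not increase distances. Vectors carry the Euclidean norm and matrices the operator norm.

**Assumption 1 (Lipschitz continuity).** For some $L>0$, we have $|f(\mathbf x)-f(\mathbf x')|\le L\|\mathbf x-\mathbf x'\|$ on $\mathcal X$.

An *$\ell$-ball* is a ball for the metric $\ell(\mathbf y,\mathbf y')=L\|\mathbf y-\mathbf y'\|$.

The source motivates its algorithm by a bound of $\sqrt8L\|\mathbf y\|$ on the *mean* variation between two embeddings (its Theorem 1). That bound takes one line, since for $p\ne q$,
$$\mathbb E|g_p(\mathbf y)-g_q(\mathbf y)|\le L\big(\mathbb E\|(A_p-A_q)\mathbf y\|^2\big)^{1/2}=\sqrt2\,L\|\mathbf y\|.$$
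The regret theorem, however, assumes a bound on the *largest* variation, and for this the relevant fact is the following.

**Lemma 1.** Almost surely, $f(\mathbf 0)\le\sup_q g_q(\mathbf y)$ for all $\mathbf y\in\mathcal Y$.

*Proof.* For each integer $k\ge1$, the events $\|A_q\|<1/k$ are independent and have the same positive probability. Hence $\inf_q\|A_q\|=0$ almost surely. By Assumption 1, $g_q(\mathbf y)\ge f(\mathbf 0)-L\|A_q\|\,\|\mathbf y\|$. Take the supremum over $q$. ∎

## EmbeddedHunter

Fix an odd $K\ge3$ and a depth limit $h_{\max}\ge1$. Cutting $\mathcal Y$ repeatedly into $K$ equal parts, along each coordinate in turn, produces a $K$-ary tree. Node $(h,i)$ has depth $h$, a cell $\mathcal Y_{h,i}$, and a *base point* $\mathbf y_{h,i}$ at the center of the cell. The cells of each depth partition $\mathcal Y$.

The algorithm grows a finite subtree $\mathcal T$. To *expand* a leaf is to add its children to $\mathcal T$ and evaluate their base points with fresh matrices. The middle child shares its parent's base point and may just inherit the earlier evaluations. A node's *value* is the best evaluation at its base point. We use only that this value is an observed number $g_q(\mathbf y_{h,i})$.

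> **Algorithm 1 (EmbeddedHunter).** Start with the root and evaluate its base point $\mathbf 0$. Repeat the following *sweep* while the budget lasts.
>
> 1. Set $\nu\leftarrow\infty$.
> 2. For $l=0,\dots,\min\{\operatorname{depth}(\mathcal T),h_{\max}\}$, perform one *iteration*:
>    - Group the leaves of depth $l$ by the norm of their base points.
>    - Visit the groups by decreasing norm. In each, select a leaf of least value. If that value is below $\nu$, expand the leaf and set $\nu$ to that value.

Loop ranges are fixed on entry to the loop. We now recall the source's remaining assumptions.

**Variation under one projection.**

**Definition 1.** A cell, or its node, is *optimal* if some $g_p$ attains the value $f^*$ in it.

**Assumption 2 (Bounded intra-variation).** There is a positive decreasing sequence $\delta$ such that every depth $h$ has an optimal cell $\mathcal Y_{h,i}$ with
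$$|g_q(\mathbf y_{h,i})-g_q(\mathbf y)|\le\delta(h)\quad\text{for all } q \text{ and all } \mathbf y\in\mathcal Y_{h,i}.$$
We write $z_h$ for such a node and $\mathbf c_h$ for its base point.

**Assumption 3 (Well-shaped cells).** For some $m>0$, every cell $\mathcal Y_{h,i}$ contains the $\ell$-ball of radius $m\delta(h)$ about its base point.

**Variation across projections.**

**Assumption 4 (Bounded inter-variation).** There is a non-decreasing sequence $\tau$ such that every optimal node $(h,i)$ satisfies
$$|g_p(\mathbf y_{h,i})-g_q(\mathbf y_{h,i})|\le\tau(h)\quad\text{for all } p,q.$$

The source places an intermediate bound $\lambda(\mathbf y_{h,i})$ between the two sides, which we do not need.

If $g_p$ attains $f^*$ in the cell of $z_h$, then $g_p(\mathbf c_h)\le f^*+\delta(h)$ by Assumption 2. So Assumption 4 gives
$$g_q(\mathbf c_h)\le f^*+\tau(h)+\delta(h)\quad\text{for all } q \text{ and } h. \tag{2}$$

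## Theoretical Analysis

To state the bound, let $\mathcal Y_\epsilon$ be the set of $\mathbf y\in\mathcal Y$ such that $g_p(\mathbf y)\le f^*+\epsilon$ for some $p$.

**Definition 2.** The *$\mu$-near-optimality dimension* is the least $d'\ge0$ for which there is a constant $C>0$ with the following property. For every $\epsilon>0$, any family of disjoint $\ell$-balls of radius $\mu\epsilon$ centered in $\mathcal Y_\epsilon$ has fewer than $C\epsilon^{-d'}$ members.

Let $\hat m$ be a positive integer with $\tau(h_{\max})+\delta(h_{\max})\le\hat m\delta(h_{\max})$. Since $\tau/\delta$ is non-decreasing,
$$\tau(k)+\delta(k)\le\hat m\,\delta(k)\quad\text{for all } k\le h_{\max}. \tag{3}$$
Let $\hat d$ be the $(m/\hat m)$-near-optimality dimension and $C$ its constant. Let $h(t)$ be the least $h\ge0$ with
$$C\,h_{\max}\sum_{l=0}^{h}(\hat m\delta(l))^{-\hat d}\ge t. \tag{4}$$

**Theorem 1 (Theorem 2 of the source).** Under Assumptions 1–4, almost surely,
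$$r(t)\le\min\{\tau(h)+\delta(h)\mid h\le\min(h(t),h_{\max}+1)\}. \tag{5}$$
In fact, $r(t)\le\tau(h)+\delta(h)$ for all $t$ and all $h$.

*Proof.* The first evaluation returns $f(\mathbf 0)$, whichever matrix is drawn. By Lemma 1 and (2),
$$r(t)\le f(\mathbf 0)-f^*\le\sup_q g_q(\mathbf c_h)-f^*\le\tau(h)+\delta(h).\qquad∎$$

The sequences $\tau$ and $\delta$ may depend on the matrices drawn. If the assumptions are read as ranging over every possible realization of the random matrix, then Lemma 1 and the theorem hold without the qualifier "almost surely".

Lemma 1 is not available when the assumptions range over a smaller family, such as the matrices of one run. The next proof uses no property of the family. Like the source's proof of its Theorem 2, it works along an *optimal branch*, meaning that each $z_{h+1}$ is a child of $z_h$.

**Theorem 2.** Let $\{A_p\}$ be any family of matrices, finite or infinite, containing those the algorithm uses. If Assumptions 2–4 hold and the $z_h$ form a branch, then every run satisfies (5).

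*Proof.* Fix $h\le\min(h(t),h_{\max}+1)$. By (2), it suffices to show that $z_h\in\mathcal T$ after $t$ iterations. This is clear for the root, so let $h\ge1$ and put
$$S=\{(l,i): l<h,\ \mathbf y_{l,i}\in\mathcal Y_{\hat m\delta(l)}\}.$$
By (2) and (3), $z_{h-1}\in S$.

*Every sweep that starts with $z_h\notin\mathcal T$ expands a node of $S$.* At the start of such a sweep, some $z_k$ with $k<h$ is a leaf. Just after the sweep visits its group,
$$\nu\le\text{value of } z_k\le f^*+\hat m\delta(k).$$
This $\nu$ is the value of a node expanded in the same sweep at some depth $l\le k$. Since $\delta(k)\le\delta(l)$, that node lies in $S$. No node is expanded twice, so $z_{h-1}$ is expanded, and $z_h$ created, within $|S|$ sweeps.

*These sweeps end by iteration $t$.* By Assumption 3, the nodes of $S$ at depth $l$ give disjoint $\ell$-balls of radius $(m/\hat m)\cdot\hat m\delta(l)$ centered in $\mathcal Y_{\hat m\delta(l)}$. Definition 2 and the minimality of $h(t)$ therefore give
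$$h_{\max}|S|\le C\,h_{\max}\sum_{l<h}(\hat m\delta(l))^{-\hat d}<t. \tag{6}$$
At the source's count of $h_{\max}$ iterations per sweep, the proof is complete.

Counted exactly, the first sweep has one iteration and each later sweep has at most $h_{\max}+1$. The conclusion still holds. A single ball always counts in Definition 2, so letting $\epsilon\to\infty$ there forces $\hat d=0$. As depth $0$ has one node, $|S|-1\le C(h-1)$. Since $h-1\le h_{\max}$, (6) yields
$$(h_{\max}+1)(|S|-1)\le C(h_{\max}+1)(h-1)\le C\,h_{\max}h<t.$$
Thus sweeps $2,\dots,|S|$ use at most $t-1$ iterations. ∎

**Remark.** To allow $\hat d>0$, one must restrict Definition 2 to bounded scales, say $\epsilon\le\hat m\delta(0)$. This affects neither Theorem 1 nor the argument through (6). So Theorem 2 holds unchanged for every $\hat d$ at the source's count of iterations. At the exact count, the same argument proves it with the factor $h_{\max}+1$ in (4), as in Kawaguchi, Maruyama, and Zheng (2016).

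## Examples

This section is not needed for the proofs. It shows that, for an arbitrary family of matrices, neither the branch condition nor the adjustment in the Remark can be dropped.

**Setup.** Take $n=d=1$, $K=11$, $h_{\max}=1$, $\eta=1/2$ and every $A_p=1/2$. Then we may take $\tau=0$ and $\hat m=1$. Use the coordinate $u=121y/2\in[-121,121]$, and write $F(u)$ for the objective. Cells of depth $h$ have half-width $11^{2-h}$. The base points are the multiples of $22$ at depth 1 and the even integers at depth 2. Choose $m$ so that an $\ell$-ball of radius $m\epsilon$ is an open interval of half-width $\epsilon$. Sweep $s$ ends at iteration $2s-1$.

In both examples $f^*=0$, and $F\ge11$ at every even integer other than $2$. So the regret is at least $11$ until the central node of depth 1 is expanded. That node has the largest value and the least norm at its depth, so it is expanded only in a sweep that starts with no other leaf there. Also, no sweep expands two nodes of equal value.

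**Results & Discussion.**

*The branch condition.* Let $\delta(h)=11^{2-h}$ and
$$F(u)=\min\Big\{121,\ \ |u-2|+120\operatorname{dist}(u,[1,3]),\ \ 11\min\{1,|u-43|\}+110\operatorname{dist}(u,[33,55])\Big\}.$$
Assumptions 1–4 hold, where $z_1$ has the cell $[33,55]$ and $z_h$ is centered at $2$ for $h\ge2$. These nodes do not form a branch.

For $\epsilon<121$, the set $\mathcal Y_\epsilon$ lies within $12\epsilon/11$ of $\{2,43\}$. Hence at most four disjoint balls fit at any scale, and we may take $\hat d=0$ and $C=5$. Then $h(11)=2$, and (5) would give $r(11)\le1$. But nine other nodes of value $121$ must be expanded before the central one, so $r(11)\ge11$.

*The length of a sweep.* Let $\delta(0)=22$, let $\delta(h)=11^{2-h}$ for $h\ge1$, and let
$$F(u)=11\min\{1,\operatorname{dist}(u,[1,3])\}.$$
Assumptions 1–4 hold along the branch through $u=2$. For $\epsilon\le22$, at most $121/\epsilon+1<154/\epsilon$ disjoint balls fit. Since $F$ vanishes on an interval, the restricted definition gives $\hat d=1$, with $C=154$.

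Now $C/\delta(0)+C/\delta(1)=21$, so the unadjusted (4) gives $h(22)=2$, and (5) would give $r(22)\le1$. But all eleven nodes of depth 1 have the same value. The central one is therefore expanded at iteration $23$, and $r(22)=11$.

## Conclusion

The regret bound for EmbeddedHunter needs no induction over depths. For the Gaussian sequence of the source, it follows from the first evaluation alone. For an arbitrary family of matrices, it follows because each sweep uses up a member of one finite set of near-optimal nodes. A guarantee that reflects the progress of the search under independent Gaussian embeddings would have to replace the uniform variation assumptions, for instance by high-probability ones.
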